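\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Parametric Rates for Least Squares in Index Models\\ with a Lipschitz Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least squares in the single index model $\EE[Y\mid X]=F(\beta_0^\top X)$ when the link is fitted over all $L$-Lipschitz functions, or over all non-decreasing $L$-Lipschitz functions. These are the standard link classes of learning theory. Existing arguments bound the error of the estimated index only by that of the whole regression function, which is of order $n^{-1/3}$. Under regularity conditions on the design and the response, we prove that the index converges at rate $n^{-1/2}$ and we find its limit law. The true link needs no smoothness beyond a Lipschitz constant below $L$. The limit is normal, but its covariance is strictly larger than the classical one: the factor $F'^2$ in the variance of the score is replaced by $LF'$ for the monotone class and by $L^2$ for the unrestricted class. We also prove a finite-sample result for Gaussian multi-index models with a smooth link. There, least squares recovers the index space at the optimal rate $\sqrt{d/n}$ over any class of Lipschitz links, convex or not, that approximates the truth to a small constant accuracy.
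\end{abstract}

\section{Introduction}

An index model predicts a response by applying an unknown function, the link, to an unknown linear projection of the covariates. It is one of the simplest models in which a representation and a predictor must be learned together, and it has been studied for decades in statistics, econometrics and machine learning. The most direct way to fit it is to minimize the squared error over both components at once.

How accurately does this recover the projection? When the fitted link is kept smooth by a kernel, a curvature penalty or convexity, its derivative is consistent, and the projection is estimated at the parametric rate. When only the slope of the link is constrained, the question has remained open. The known arguments treat the two components as one object, and so give the projection the slow rate of the link.

We answer this question for links with bounded slope. Suppose that we observe $n$ independent copies of $(X,Y)\in\RR^d\times\RR$, where
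$$
\EE[Y\mid X]=F(U),\qquad U=\beta_0^\top X,\qquad \|\beta_0\|=1.
$$
Let $\hat\beta$ be the least squares estimator when the link ranges over all $f$ with $a\le f'\le L$, where $a=0$ or $a=-L$. We show that $\sqrt n(\hat\beta-\beta_0)$ is asymptotically normal. In coordinates orthogonal to $\beta_0$, its covariance is $A^{-1}\Omega A^{-1}$, with
\begin{equation}\label{eq:AOmega}
A=\EE\big[F'(U)^2\Sigma(U)\big],\qquad
\Omega=\EE\Big[\eps^2\big\{F'(U)^2+(L-F'(U))(F'(U)-a)\big\}\Sigma(U)\Big].
\end{equation}
Here $\eps=Y-F(U)$, and $\Sigma(U)$ is the conditional covariance of those coordinates of $X$ given $U$. The second term in the braces is absent from the classical theory. It arises because the fitted slope does not converge, and instead switches rapidly between $a$ and $L$. For Gaussian data we also prove a non-asymptotic bound of order $\sqrt{d/n}$, which covers several indices and general Lipschitz classes such as norm-constrained neural networks.

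\subsection{Related Literature}

Our results connect the statistical theory of profile estimators with work on learning index models.

\textbf{Semi-parametric least squares}. Ichimura (1993) and H\"ardle, Hall and Ichimura (1993) prove root-$n$ asymptotic normality when the link is fitted by kernel smoothing. Murphy, van der Vaart and Wellner (1999) and Kuchibhotla and Patra (2020) obtain such results with a penalty on the second derivative. The work closest to ours is Kuchibhotla, Patra and Sen (2023). They show that least squares over links that are Lipschitz \emph{and convex} is root-$n$ consistent, and efficient for homoscedastic errors. In all these settings the derivative of the link is estimated consistently. That property fails for our classes.

\textbf{Monotone links}. Cosslett (1983) proves consistency of the maximum likelihood estimator in the binary choice model. Murphy et al.\ (1999) obtain the rate $n^{-1/3}$ in current status regression, and Balabdaoui, Durot and Jankowski (2019) obtain it for least squares in the monotone single index model. The latter authors point out that this rate for the index may be an artifact of deriving it from the rate for the regression function. Groeneboom and Hendrickx (2018) and Balabdaoui and Groeneboom (2021) ask whether the profile estimator is root-$n$ consistent and what its limit law is. They pose the question with no upper bound on the slope; we answer it when such a bound is imposed. Root-$n$ rates are known for other estimators, based on ranks (Sherman, 1993) or on score equations (Balabdaoui, Groeneboom and Hendrickx, 2019).

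\textbf{Learning index models}. Non-decreasing Lipschitz links are the model of Kalai and Sastry (2009), Kakade et al.\ (2011) and much later work, for example Gollakota et al.\ (2023). The guarantees there concern prediction. As Balabdaoui, Durot and Jankowski (2019) note, the bound of Kakade et al.\ (2011) corresponds to a rate of about $n^{-1/6}$ for the index. For Gaussian covariates, parametric or nearly parametric rates are known for moment methods (Brillinger, 1983; Dudeja and Hsu, 2018; Damian et al., 2024) and for a ridge-penalized shallow network (Bietti et al., 2022). These results do not cover empirical risk minimization over a general Lipschitz class.

\subsection{Our Contributions}

First, we determine the rate and the limit law of the least squares index estimator for the two standard Lipschitz classes (Theorem \ref{thm:main}). To our knowledge, no rate faster than $n^{-1/3}$ was known for either. The design need not be symmetric, binary responses are allowed, and the derivative of the true link need not be continuous anywhere. Table \ref{tab} compares the result with earlier ones.

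\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c||c|c|c}
\hline
 & Fitted link & Bound for index & Limit law\\
\hline
Kuchibhotla and Patra (2020) & curvature penalty & $n^{-1/2}$ & normal, classical\\
Kuchibhotla et al.\ (2023) & convex, Lipschitz & $n^{-1/2}$ & normal, classical\\
Balabdaoui, Durot et al.\ (2019) & monotone & $n^{-1/3}$ & not given\\
Theorem \ref{thm:main} & monotone, Lipschitz & $n^{-1/2}$ & normal, factor $LF'$\\
Theorem \ref{thm:main} & Lipschitz & $n^{-1/2}$ & normal, factor $L^2$\\
\hline
\end{tabular}
\caption{Least squares estimators of a single index.}\label{tab}
\end{table}

Second, we compute the exact cost of the Lipschitz bound. The estimator always has a larger covariance than its smoothed counterparts. The covariance grows linearly in $L$ with the monotonicity constraint and quadratically without it. With Gaussian noise, this gives a maximum likelihood estimator in a correctly specified model that is root-$n$ consistent and asymptotically normal, yet inefficient.

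Third, we show that in Gaussian multi-index models the complexity of the link class has no effect on the rate at which the representation is learned (Theorem \ref{thm:multi}). With $k$ indices, the minimax rate for a Lipschitz link is $n^{-1/(k+2)}$. Least squares over that class still finds the index space at rate $\sqrt{d/n}$, with no logarithmic factor.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For a random vector, $\|W\|_p=(\EE\|W\|^p)^{1/p}$. Quantities attached to observation $i$ carry the subscript $i$. In expressions such as $\|\eps\|$ and $\langle\eps,h\rangle$, a symbol stands for the vector of its $n$ sample values. Positive constants $c,C$ may change from line to line and never depend on $n$. A \emph{$w$-cell} is an interval $[jw,(j+1)w)$ with $j\in\mathbb Z$.

\subsection{Roadmap}

\S\ref{sec:setting} gives the model. \S\ref{sec:basic} describes the estimator and outlines the analysis. The results are stated in \S\ref{sec:results} and discussed in \S\ref{sec:disc}. All proofs are in the appendices.

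\section{Problem Setting}\label{sec:setting}

Fix $d\ge2$, $L>0$ and $a\in\{0,-L\}$, and let
$$
\cF=\{f:\RR\to\RR \text{ absolutely continuous}:\ a\le f'\le L \text{ a.e.}\}.
$$
The data $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$, and $\EE[Y\mid X]=F(U)$ with $U=\beta_0^\top X$ and $\|\beta_0\|=1$.

\begin{assumption}[Link]\label{as:link}
$F\in\cF$, $|F'|\le L_0$ a.e.\ for some $L_0<L$, and $\PP(F'(U)\ne0)>0$.
\end{assumption}

\begin{assumption}[Design]\label{as:design}
$X$ has bounded support and a bounded Lebesgue density. There is a constant $C$ such that, for all unit vectors $\beta$ near $\beta_0$, the function $v\mapsto\EE[X\mid\beta^\top X=v]$ has a $C$-Lipschitz version on $\RR$.
\end{assumption}

\begin{assumption}[Response]\label{as:resp}
Given $X$, the response has density $\pi_{F(U)}$. Here $\{\pi_\mu\}$ is a family of positive densities with respect to a $\sigma$-finite measure, indexed by the mean $\mu$ in a compact interval. The map $\mu\mapsto\pi_\mu(y)$ has a continuous derivative $\dot\pi_\mu(y)$, and
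$$
\Lambda(y)=|y|+\sup_{\mu,\mu'}|\dot\pi_\mu(y)|/\pi_{\mu'}(y)
$$
satisfies $\sup_\mu\int\Lambda^p\pi_\mu<\infty$ for every $p\ge1$.
\end{assumption}

\begin{remark}
Regularity of $\EE[X\mid\beta^\top X]$ is a usual condition in this literature; see, e.g., Groeneboom and Hendrickx (2018). It holds for elliptical designs, and for every positive Lipschitz density on a closed ball. Assumption \ref{as:resp} holds for all binary responses whose conditional mean stays away from $0$ and $1$. It also holds for additive Gaussian or logistic noise, and for Poisson responses with mean bounded away from $0$.
\end{remark}

Put $\eps=Y-F(U)$ and $\psi=\dot\pi_{F(U)}(Y)/\pi_{F(U)}(Y)$. Differentiating $\int\pi_\mu=1$ and $\int y\pi_\mu=\mu$ gives
\begin{equation}\label{eq:score}
\EE[\eps\psi\mid X]=1.
\end{equation}
By Cauchy--Schwarz, $\Var(\eps\mid X)$ is therefore bounded away from zero. All conditional moments of $\eps$ are bounded above.

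Let the columns of $\Gamma\in\RR^{d\times(d-1)}$ be an orthonormal basis of $\beta_0^\perp$. Set $Z=\Gamma^\top X$ and $\Sigma(U)=\Cov(Z\mid U)$. Since $X$ has a density, $\Sigma(U)$ is positive definite almost surely. Hence so are the matrices $A$ and $\Omega$ in \eqref{eq:AOmega}.

\section{Estimator and Basic Error Analysis}\label{sec:basic}

We first describe the fit for a fixed index, and then explain how it is used to study the index itself.

\subsection{The Least Squares Estimator}

For $v,y\in\RR^n$ define
\begin{equation}\label{eq:q}
q(v,y)=\min_{f\in\cF}\sum_{i=1}^n\{y_i-f(v_i)\}^2,\qquad
\hat\beta\in\argmin_{\|\beta\|=1}q\big((\beta^\top X_i)_i,(Y_i)_i\big).
\end{equation}
The function $\sqrt q$ is $L$-Lipschitz in $v$, so a minimizer $\hat\beta$ exists. Our results hold for any choice of it. When $a=-L$, the criterion does not distinguish $\beta$ from $-\beta$, and we fix the sign by $\hat\beta^\top\beta_0\ge0$.

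The fitted values in $q(v,y)$ are the projection of $y$ on a closed convex set, so they are unique. Let $\hat f\in\cF$ interpolate them linearly and be constant outside the range of the $v_i$. Define
$$
r_i=y_i-\hat f(v_i),\qquad \lambda(t)=\sum_{i:\,v_i\le t}r_i,\qquad H(x)=\max_{a\le s\le L}(-sx)\ge0 .
$$
Part (i) below is the familiar optimality condition for Lipschitz regression; see Yeganova and Wilbur (2009) and Kakade et al.\ (2011).

\begin{lemma}\label{lem:kkt}
Suppose that the $v_i$ are distinct and that $q(\cdot,y)$ is differentiable at $v$. Write $g_i=\partial q/\partial v_i$.
\begin{itemize}
\item[(i)] Almost everywhere, $\hat f'=L$ on $\{\lambda<0\}$ and $\hat f'=a$ on $\{\lambda>0\}$.
\item[(ii)] $g_i=2\{H(\lambda(v_i))-H(\lambda(v_i-))\}=-2r_is_i$, where $s_i\in[a,L]$. If $\lambda(v_i-)\lambda(v_i)>0$, then $s_i=\hat f'(v_i)$.
\item[(iii)] Under Assumption \ref{as:link}, every $1$-Lipschitz function $m$ satisfies
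$$
\Big|\sum_ig_im(v_i)\Big|\le\frac{2L}{L-L_0}\sum_ir_i\{\hat f(v_i)-F(v_i)\}.
$$
\end{itemize}
\end{lemma}

\subsection{Main Idea for Error Analysis}\label{sec:idea}

Parametrize the sphere near $\beta_0$ by $\beta(\theta)=\sqrt{1-\|\theta\|^2}\,\beta_0+\Gamma\theta$, $\theta\in\RR^{d-1}$, and put
$$
V_\theta=\beta(\theta)^\top X,\qquad Z_\theta=\nabla_\theta V_\theta,\qquad Q(\theta)=q\big((V_{\theta,i})_i,(Y_i)_i\big).
$$
Then $Z_\theta$ is linear in $X$, and $|V_\theta-U|+\|Z_\theta-Z\|\le C\|\theta\|$. From now on $\hat f,r_i,\lambda,g_i,s_i$ refer to the fit at $\theta$, and we write $V_i$ for $V_{\theta,i}$.

Overfitting the link lowers $Q$ by an amount of order up to $n^{1/3}$, while a wrong index raises it by about $n\|\theta\|^2$. Comparing the two gives only the rate $n^{-1/3}$. To do better, we study the gradient of $Q$. Split $Z_\theta=m_\theta(V_\theta)+\zeta_\theta+\xi_\theta$, where
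$$
m_\theta(V_\theta)=\EE[Z_\theta\mid V_\theta],\qquad
\zeta_\theta=\EE[Z_\theta\mid V_\theta,Y]-m_\theta(V_\theta),\qquad
\xi_\theta=Z_\theta-\EE[Z_\theta\mid V_\theta,Y].
$$
For fixed $\theta$, the vector $(V_i)_i$ has a density given the responses. By Rademacher's theorem, Lemma \ref{lem:kkt} applies to it almost surely, and
\begin{equation}\label{eq:grad}
\nabla Q(\theta)=\sum_ig_im_\theta(V_i)+\sum_ig_i\zeta_{\theta,i}+\sum_ig_i\xi_{\theta,i}=:J_1(\theta)+J_2(\theta)+J_3(\theta).
\end{equation}

The weights $g_i$ are complicated, but they depend on the data only through the pairs $(V_i,Y_i)$. Given these pairs, $J_3$ is a sum of independent centered vectors. It is therefore of order $\sqrt n$, however rich the link class is. The term $J_1$ is small by Lemma \ref{lem:kkt}(iii). The term $J_2$ is close to $2nA\theta$ and supplies the curvature.

This argument conditions on a different $\sigma$-field at each $\theta$. We combine the resulting moment bounds by integrating the gradient, as in the Maurey--Pisier proof of Gaussian concentration (Pisier, 1986).

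Finally, $J_2$ is linear in the slopes $s_i$, whereas the variance of $J_3$ is quadratic in them. We show that nearly all the $s_i$ equal $a$ or $L$, and that their local average is $F'$. Their local mean square is then $F'^2+(L-F')(F'-a)$, which explains \eqref{eq:AOmega}.

\section{Results on the Least Squares Estimator}\label{sec:results}

We give the limit law for a single index in \S\ref{sec:single}, and a finite-sample bound for several indices in \S\ref{sec:multi}.

\subsection{Result under the Single Index Setting}\label{sec:single}

We state the steps of the argument as lemmas and then give the theorem. Assumptions \ref{as:link}--\ref{as:resp} are in force, and constants may depend on $d$, $L$ and the law of $(X,Y)$. The parameter $\theta$ is deterministic and lies in a small fixed ball around $0$. Write
$$
\rho=n^{-1/3}+\|\theta\|,\qquad h=\hat f-F,\qquad h_i=h(V_i),
$$
and take $n$ large enough that $\rho\le1$. The first lemma contains the usual cube-root bound for the link.

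\begin{lemma}\label{lem:link}
We have $\langle r,h\rangle\ge0$, and $\big\|\sum_ih_i^2+\langle r,h\rangle\big\|_p\le C_pn\rho^2$ for every $p\ge1$.
\end{lemma}

Call a $w$-cell \emph{saturated} if $\lambda$ is positive throughout it or negative throughout it. On such a cell, $\hat f$ is linear with slope $a$ or $L$. Almost surely, $s_i$ equals that slope for each $V_i$ in the cell.

\begin{lemma}\label{lem:sat}
Suppose that $nw\ge1$ and $\tau:=\rho\sqrt{nw}\le1$. The expected number of $i$ for which $V_i$ lies in an unsaturated $w$-cell is at most $Cn\tau^{1/16}$.
\end{lemma}

Since $F'$ is only measurable, some approximations below come with no rate. We do need a rate for their failure probabilities. Call a random quantity $R$, indexed by $(n,\theta)$, \emph{negligible} if for every $\eta>0$ there is a constant $C_\eta$ with
$$
\PP(\|R\|>\eta)\le C_\eta\rho^{1/32}\qquad\text{for all } n,\theta.
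$$

\begin{lemma}\label{lem:lln}
Let $\varphi=\varphi(X,Y)$ be square integrable. The following quantities are negligible:
$$
\frac1n\sum_is_i\varphi_i-\EE[F'(U)\varphi],\qquad
\frac1n\sum_is_i^2\varphi_i-\EE\big[\{(L+a)F'(U)-aL\}\varphi\big].
$$
\end{lemma}

The next lemma measures how much the response reveals about $Z_\theta$ when the index is slightly wrong.

\begin{lemma}\label{lem:bayes}
We have $\|\zeta_\theta\|\le C\|\theta\|\Lambda(Y)$. As $\theta\to0$, for every $p\ge1$,
$$
\|\zeta_\theta+\psi F'(U)\Sigma(U)\theta\|_p=o(\|\theta\|),\qquad \|\xi_\theta-\xi_0\|_p\to0,
$$
where $\xi_0=Z-\EE[Z\mid U]$.
\end{lemma}

These facts control the three terms in \eqref{eq:grad}.

\begin{lemma}\label{lem:grad}
For every $p\ge1$ and $\eta>0$, we have $\|J_3(\theta)\|_p\le C_p\sqrt n$ and
$$
\Big\|\big(\|J_1(\theta)+J_2(\theta)-2nA\theta\|-\eta n\|\theta\|\big)_+\Big\|_p
\le C_{p,\eta}\big(n^{1/3}+n\|\theta\|\rho^{1/(64p)}\big).
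$$
\end{lemma}

Lemma \ref{lem:grad} suffices for the rate. For the limit law we also need $J_3$ to be nearly constant at the parametric scale. This does not follow by conditioning on both projections, because together they reveal $\theta^\top Z_i$.

\begin{lemma}\label{lem:stable}
For each fixed $z\in\RR^{d-1}$, $J_3(z/\sqrt n)-J_3(0)=o_P(\sqrt n)$.
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:link}--\ref{as:resp},
$$
\sqrt n(\hat\beta-\beta_0)\Rightarrow N\big(0,\ \Gamma A^{-1}\Omega A^{-1}\Gamma^\top\big),
$$
where $A=\EE[F'(U)^2\Sigma(U)]$ and
$$
\Omega=\begin{cases}
L\,\EE[\eps^2F'(U)\Sigma(U)] & \text{for non-decreasing Lipschitz links } (a=0),\\
L^2\,\EE[\eps^2\Sigma(U)] & \text{for Lipschitz links } (a=-L).
\end{cases}
$$
Moreover, there are random vectors $S_n\Rightarrow N(0,\Omega)$ such that, for every $M>0$,
\begin{equation}\label{eq:lan}
\sup_{\|z\|\le M}\big|Q(z/\sqrt n)-Q(0)+2z^\top S_n-z^\top Az\big|=o_P(1).
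\end{equation}
\end{theorem}

\begin{remark}
For smooth links, least squares based on smoothing has covariance $A^{-1}\Omega_0A^{-1}$, where $\Omega_0=\EE[\eps^2F'(U)^2\Sigma(U)]$. This is the efficiency bound under Gaussian noise. The difference
$$
\Omega-\Omega_0=\EE\big[\eps^2(L-F'(U))(F'(U)-a)\Sigma(U)\big]
$$
is positive definite under our assumptions. For a linear link with slope $\gamma\in(0,L)$, the covariance is inflated by exactly $L/\gamma$ in the monotone class and by $(L/\gamma)^2$ in the unrestricted class. Thus the monotonicity constraint improves the limit law even when the true slope is bounded away from zero.
\end{remark}

\begin{remark}
For responses in $[0,1]$, one often requires the link to take values in $[0,1]$. This does not change the estimator, since clipping keeps a function in $\cF$ and cannot increase its loss.
\end{remark}

\subsection{Extension: High-dimensional Multi-index Models}\label{sec:multi}

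For Gaussian data, the same conditioning gives a rate without any description of the fitted link. Let $1\le k<d$. In this subsection $\cF$ is an \emph{arbitrary} set of $L$-Lipschitz functions on $\RR^k$, which may depend on $n$ and $d$. The letter $B$ denotes a $d\times k$ matrix with orthonormal columns, and
$$
Q(B)=\inf_{f\in\cF}\sum_i\{Y_i-f(B^\top X_i)\}^2,\qquad \hat B\in\argmin_BQ(B).
$$
Let $\dist(B,B')$ be the Euclidean norm of the vector of principal angles between the two column spaces. The following assumption replaces those of \S\ref{sec:setting}.

\begin{assumption}\label{as:multi}
$Y=F(B_0^\top X)+\eps$, where $X\sim N(0,I_d)$ and $\eps\sim N(0,\sigma^2)$ are independent and $\sigma>0$. Both $F$ and $\nabla F$ are $L$-Lipschitz. For $G\sim N(0,I_k)$, we have $\EE[\nabla F(G)\nabla F(G)^\top]\succeq c_FI_k$ with $c_F>0$. Some $f_0\in\cF$ satisfies $\|f_0(G)-F(G)\|_2\le\eta_0$.
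\end{assumption}

Here $\eta_0$ is a sufficiently small positive constant. It and all other constants in this subsection depend only on $(k,L,\sigma,c_F)$. We may close $\cF$ under orthogonal changes of variable and pointwise limits, since $\hat B$ remains a minimizer. Then $Q(B)$ depends only on the column space of $B$, and the infimum is attained.

\begin{lemma}\label{lem:point}
There are constants $c_1,\delta_0>0$ such that, if $\delta=\dist(B,B_0)\le\delta_0$, then
$$
\PP\big(Q(B)-Q(B_0)\le c_1n\delta^2\big)\le Ce^{-cn\delta^2}.
$$
\end{lemma}

\begin{lemma}\label{lem:incr}
Let $B,B'$ be within distance $\delta\le\delta_0$ of $B_0$. For all $x\ge n\delta^2$,
$$
\PP\big(|Q(B)-Q(B')|>C\dist(B,B')(\sqrt{nx}+x)\big)\le2e^{-x}.
$$
\end{lemma}

\begin{lemma}\label{lem:global}
If $n\ge Cd$, then $\dist(\hat B,B_0)\le\delta_0$ with probability at least $1-Ce^{-cn}$.
\end{lemma}

\begin{theorem}\label{thm:multi}
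There are constants $\eta_0,C>0$, depending only on $(k,L,\sigma,c_F)$, such that under Assumption \ref{as:multi}, for all $n$, $d$ and $t\ge0$,
$$
\PP\Big(\dist(\hat B,B_0)\le C\sqrt{(d+t)/n}\Big)\ge1-e^{-t}.
$$
\end{theorem}

\begin{remark}
Neither the entropy of $\cF$ nor its approximation error appears in the bound. For example, $\cF$ may consist of all $L$-Lipschitz functions, or of the $L$-Lipschitz ReLU networks of any architecture large enough to approximate $F$ within $\eta_0$.
\end{remark}

\section{Discussion}\label{sec:disc}

\begin{enumerate}
\item {[Minimax lower bound]} Under Assumption \ref{as:multi}, the Kullback--Leibler divergence between the samples generated by $B$ and $B'$ is at most $nL^2\|B-B'\|^2/(2\sigma^2)$. For $n\ge d\ge2k$, the standard local packing argument then gives a lower bound of order $\sqrt{d/n}$, even when $F$ is known. So Theorem \ref{thm:multi} is optimal in $n$ and $d$. We have not optimized its dependence on $k$.

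\item {[Inference]} By \eqref{eq:lan}, $Q(0)-\min Q$ converges in law to $S^\top A^{-1}S$, where $S\sim N(0,\Omega)$. Take Gaussian noise of variance $\sigma^2$, a linear link of slope $\gamma$, and the monotone class. The likelihood ratio statistic $\{Q(0)-\min Q\}/\sigma^2$ then tends to $(L/\gamma)\chi^2_{d-1}$. Confidence sets calibrated by the usual chi-square law undercover.

\item {[Scope]} Theorem \ref{thm:main} concerns a fixed finite $L$. Its covariance diverges as $L\to\infty$, but we make no claim about the estimator with no slope bound. The proof also uses that $Y$ depends on $X$ only through $U$. This is automatic for binary responses, and it excludes noise whose variance depends on other directions. Both theorems are about global minimizers and do not address computation.
\end{enumerate}

\section{Conclusion}

A bound on the slope of the fitted link is enough for least squares to recover the index at the parametric rate. It is not enough for efficiency, and the loss has an explicit form. In Gaussian models, the parametric rate persists for several indices and arbitrary Lipschitz classes. Natural next questions are the limit law for several indices, and the behavior of the estimator when the conditional mean is not an index model.

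\appendix

\section{Proofs under the single index setting}

\subsection{Proof of Lemma \ref{lem:kkt}}

Relabel so that $v_1<\dots<v_n$, and put $\lambda_i=\lambda(v_i)$ and $\lambda_0=0$. By convexity, $\sum_ir_i(f-\hat f)(v_i)\le0$ for all $f\in\cF$. Adding constants to $\hat f$ shows that $\lambda_n=0$. Summation by parts then gives $\sum_ir_if(v_i)=-\int\lambda f'$. So $\hat f'$ maximizes $-\int\lambda f'$ subject to $a\le f'\le L$. That is, $-\lambda\hat f'=H(\lambda)$ a.e., which proves (i).

For any $v'$ ordered like $v$ and any $f\in\cF$,
$$
\sum_i\{y_i-f(v_i')\}^2\ge\sum_i\big[2r_i\{y_i-f(v_i')\}-r_i^2\big]
\ge2\langle r,y\rangle-\|r\|^2-2\sum_{i<n}H(\lambda_i)(v'_{i+1}-v'_i).
$$
Equality holds at $v'=v$, $f=\hat f$. The right side is thus an affine minorant of $q(\cdot,y)$ near $v$ that touches it at $v$. Hence $g_i=2\{H(\lambda_i)-H(\lambda_{i-1})\}$. Now $\lambda_i-\lambda_{i-1}=r_i$, and $H$ has slope $-L$ to the left of $0$ and $-a$ to the right. This gives (ii), where for $r_i=0$ we let $s_i$ be the right derivative of $\hat f$ at $v_i$.

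Summing by parts again, $|\sum_ig_im(v_i)|\le2\int H(\lambda)$. Since $(L/L_0)F'\in[a,L]$, we have $-\lambda F'\le(L_0/L)H(\lambda)$. Therefore
$$
\sum_ir_i(\hat f-F)(v_i)=\int\{H(\lambda)+\lambda F'\}\ge(1-L_0/L)\int H(\lambda),
$$
which proves (iii). \qed

\subsection{Proof of Lemma \ref{lem:link}}\label{pf:link}

Put $e_i=F(U_i)-F(V_i)$, so that $|e_i|\le C\rho$ and $r_i=\eps_i+e_i-h_i$. Optimality gives $\langle r,h\rangle\ge0$, and
$$
\|h\|^2+\langle r,h\rangle=\langle\eps,h\rangle+\langle e,h\rangle .
$$
For a $w$-cell $I$ with $w\le1$, let $n_I$ be the number of $V_i$ in $I$. Let $M_I$ be the largest absolute partial sum of the corresponding $\eps_i$, taken in the order of the $V_i$. At most $C/w$ cells are non-empty. Conditionally on the covariates, the Doob and Marcinkiewicz--Zygmund inequalities give
\begin{equation}\label{eq:MI}
\|M_I\|_p\le C_p\sqrt{n_I},\qquad\text{and also}\qquad\sum_I\sqrt{n_I}\le C\sqrt{n/w}.
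\end{equation}
The function $h$ is $2L$-Lipschitz. If $\bar h_I$ is the average of the $h_i$ in $I$, summation by parts yields $\sum_{V_i\in I}\eps_ih_i\le M_I(|\bar h_I|+4Lw)$. Summing over non-empty cells,
$$
\langle\eps,h\rangle\le\|h\|\Big(\sum_IM_I^2/n_I\Big)^{1/2}+4Lw\sum_IM_I .
$$
It follows that
$$
\tfrac12\|h\|^2+\langle r,h\rangle\le\sum_IM_I^2/n_I+4Lw\sum_IM_I+\|e\|^2 .
$$
By \eqref{eq:MI}, the $L^p$ norm of the right side is at most $C_p(1/w+\sqrt{nw}+n\rho^2)$. Take $w=n^{-1/3}$. \qed

This proof applies to any design points that are functions of the $X_i$ and lie within $C\rho$ of the $U_i$. Ties are allowed.

\subsection{Proof of Lemma \ref{lem:sat}}

Order the sample by $V_i$, and put $\lambda_i=\lambda(V_i)$ and $T_i=\sum_{j\le i}\eps_j$. By Lemma \ref{lem:link}, $\EE\sum_i|r_i-\eps_i|\le Cn\rho$. Set
$$
b=\tau^{-1/2}\sqrt{nw}\ge1,\qquad N=\lceil b^2\tau^{-1/4}\rceil .
$$
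Then $b\rho=\tau^{1/2}$, $N\rho/b\le2\tau^{1/4}$ and $N\le2\tau^{3/4}\rho^{-2}\le2\tau^{3/4}n$.

\textbf{Step I: $\lambda$ is rarely small.} Divide the indices into consecutive blocks of length $N$, discarding fewer than $N$ at the end. Call a block bad if $\sum|r_i-\eps_i|>b$ over it. The expected number of indices in bad blocks is at most $CNn\rho/b\le Cn\tau^{1/4}$.

For any block, let $W$ be the number of ordered pairs $(i,j)$ in it with $|T_i-T_j|\le3b$. Given the covariates, the $\eps_i$ are independent, with variances bounded below and third moments bounded above. The Berry--Esseen theorem gives $\PP(|T_i-T_j|\le3b)\le Cb/\sqrt{|i-j|}$ for $i\ne j$. Hence $\EE W\le CbN^{3/2}$.

If a block is not bad and $K$ of its indices satisfy $|\lambda_i|\le b$, then $K^2\le W$. Moreover, $\EE\sqrt W\le CN(b/\sqrt N)^{1/2}\le CN\tau^{1/16}$. Summing over blocks,
\begin{equation}\label{eq:small}
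\EE\,\#\{i:|\lambda_i|\le b\}\le Cn\tau^{1/16}.
\end{equation}

\textbf{Step II: $\lambda$ varies little on most cells.} The oscillation of $\lambda$ on a $w$-cell $I$ is at most $2M_I+\sum_{V_i\in I}|r_i-\eps_i|$. By \eqref{eq:MI}, the expected number of cells where it exceeds $b$ is at most
$$
C(\sqrt{n/w}+n\rho)/b\le C\tau^{1/2}/w .
$$
The density of $V_\theta$ is bounded uniformly in $\theta$, so $\EE\sum_In_I^2\le Cn^2w$. By Cauchy--Schwarz, these cells contain at most $Cn\tau^{1/4}$ observations in expectation. On every other unsaturated cell, $\lambda$ vanishes or changes sign, and so $|\lambda|\le b$ throughout the cell. Now apply \eqref{eq:small}. \qed

\subsection{Proof of Lemma \ref{lem:lln}}

Finite sums of negligible quantities are negligible. So are quantities with $\EE\|R\|\le C\rho^{1/32}$, and deterministic quantities that vanish as $\rho\to0$. Since $1/n\le\rho^3$, the same holds for centered i.i.d.\ averages with bounded variance. The $s_i$ are bounded, so by truncation we may assume that $\varphi$ is bounded.

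Let $\kappa_\theta$ be the Lebesgue density of the signed measure $\EE[\varphi\ind\{V_\theta\in\cdot\}]$. It is the marginal, in direction $\beta(\theta)$, of a fixed integrable function on $\RR^d$. Rotations act continuously on $L^1(\RR^d)$, so
\begin{equation}\label{eq:kappa}
\int|\kappa_\theta-\kappa_0|\to0\qquad\text{as }\theta\to0 .
\end{equation}

Take $w=1/(n\rho)$, so that $\tau=\rho^{1/2}$ and $w\le\rho^2$. Let $\bar f\in\cF$ interpolate $\hat f$ linearly between the endpoints of the $w$-cells. By Lemma \ref{lem:sat}, $s_i=\bar f'(V_i)\in\{a,L\}$ for all but a negligible fraction of the indices. For those indices $s_i^2=(L+a)s_i-aL$. So the second claim follows from the first, and in the first we may replace $s_i$ by $\bar f'(V_i)$.

Since $\bar f'$ is constant on cells,
$$
\Big|\frac1n\sum_i\bar f'(V_i)\varphi_i-\int\bar f'\kappa_\theta\Big|
\le L\sum_I\Big|\frac1n\sum_i\varphi_i\ind\{V_i\in I\}-\int_I\kappa_\theta\Big| .
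$$
The right side has mean at most $C(nw)^{-1/2}=C\rho^{1/2}$. In view of \eqref{eq:kappa}, it remains to show that $\int(\bar f'-F')\kappa_0$ is negligible.

Let $\mathcal U$ be the support of $U$. We first show that $\sup_{\mathcal U}|h|$ is negligible. Fix $\eta>0$, and cover $\mathcal U$ by finitely many intervals of length $\eta/(8L)$ centered in $\mathcal U$. With probability at least $1-C_\eta/n$, each contains at least $c_\eta n$ of the $U_i$. On this event, for small $\rho$, $\sup_{\mathcal U}|h|>\eta$ implies $\sum_ih_i^2\ge c_\eta n\eta^2/4$. By Lemma \ref{lem:link}, this has probability at most $C_\eta\rho^2$. As $|\bar f-\hat f|\le2Lw$, the quantity $\sup_{\mathcal U}|\bar f-F|$ is negligible too.

It now suffices to check that $\int f_j'\kappa_0\to\int F'\kappa_0$ for every deterministic sequence $f_j\in\cF$ converging uniformly to $F$ on $\mathcal U$. By Arzel\`a--Ascoli, every subsequence has a further subsequence converging locally uniformly to a Lipschitz function $f$. Along it, $f_j'\to f'$ weakly-$*$ in $L^\infty$. Lipschitz functions that agree on a set have equal derivatives a.e.\ on that set. Thus $f'=F'$ a.e.\ on $\mathcal U$, while $\kappa_0=0$ a.e.\ off $\mathcal U$. \qed

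\subsection{Proof of Lemma \ref{lem:bayes}}

We first show that, for bounded $\varphi(X)$,
\begin{equation}\label{eq:condconv}
\EE[\varphi\mid V_\theta]\to\EE[\varphi\mid U]\quad\text{in }L^1 .
\end{equation}
Choose a bounded continuous $\gamma$ with $\|\gamma(U)-\EE[\varphi\mid U]\|_1\le\eta$, and let $\nu_\theta$ be the density of $V_\theta$. Applying \eqref{eq:kappa} to $\varphi$ and to $1$,
$$
\big\|\EE[\varphi\mid V_\theta]-\gamma(V_\theta)\big\|_1=\int|\kappa_\theta-\gamma\nu_\theta|\to\int|\kappa_0-\gamma\nu_0|\le\eta .
$$
Since $\gamma(V_\theta)\to\gamma(U)$ boundedly, \eqref{eq:condconv} follows. In particular, $m_\theta(V_\theta)\to\EE[Z\mid U]$ and $\Cov(Z_\theta\mid V_\theta)\to\Sigma(U)$ in probability.

Given $(X,Y)$, draw $X^*$ from the conditional law of $X$ given $V_\theta$, and let $\EE^*$ integrate over $X^*$. Bayes' formula and $\EE^*Z_\theta^*=m_\theta(V_\theta)$ give
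$$\zeta_\theta=\frac{\EE^*\big[\{Z^*_\theta-m_\theta(V_\theta)\}\{\pi_{F(U^*)}(Y)-\pi_{F(U)}(Y)\}\big]}{\EE^*\pi_{F(U^*)}(Y)} .
$$
Because $V_\theta^*=V_\theta$, we have $U^*-U=-\theta^\top(Z^*_\theta-Z_\theta)+O(\|\theta\|^2)$. The mean value theorem gives $\|\zeta_\theta\|\le C\|\theta\|\Lambda(Y)$.

Almost surely $F$ is differentiable at $U$. In that case, uniformly in $X^*$,
$$
\pi_{F(U^*)}(Y)-\pi_{F(U)}(Y)=-\dot\pi_{F(U)}(Y)F'(U)\,\theta^\top(Z^*_\theta-Z_\theta)+o(\|\theta\|).
$$
Hence $\zeta_\theta=-\psi F'(U)\Cov(Z_\theta\mid V_\theta)\theta+o_P(\|\theta\|)$. Both remaining claims follow by dominated convergence. \qed

\subsection{Proof of Lemma \ref{lem:grad}}

Since $F\in\cF$, we have $\|r\|\le\|\eps\|+C\sqrt n$, and $\|g\|\le2L\|r\|$. Conditionally on $(V_i,Y_i)_{i\le n}$, the $g_i$ are fixed, and the $\xi_{\theta,i}$ are independent, centered and bounded. Hoeffding's inequality gives $\|J_3\|_p\le C_p\sqrt n$.

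The functions $m_\theta$ are uniformly Lipschitz by Assumption \ref{as:design}. Lemmas \ref{lem:kkt}(iii) and \ref{lem:link} give $\|J_1\|_p\le C_p(n^{1/3}+n\|\theta\|^2)$.

We have $J_2(0)=0$. For $\theta\ne0$, put $R=(J_2-2nA\theta)/(n\|\theta\|)$. Then
\begin{align*}
R={}&-\frac2n\sum_is_i(r_i-\eps_i)\frac{\zeta_{\theta,i}}{\|\theta\|}
-\frac2n\sum_is_i\eps_i\frac{\zeta_{\theta,i}+\psi_iF'(U_i)\Sigma(U_i)\theta}{\|\theta\|}\\
&+2\Big\{\frac1n\sum_is_i\eps_i\psi_iF'(U_i)\Sigma(U_i)-A\Big\}\frac{\theta}{\|\theta\|}.
\end{align*}
The norm of the first term has mean at most $C\rho$, by Lemmas \ref{lem:link} and \ref{lem:bayes}. After bounding $|s_i|$ by $L$, the norm of the second is at most an i.i.d.\ average of variables with bounded variance, whose mean vanishes as $\theta\to0$. The third term is negligible by Lemma \ref{lem:lln} and \eqref{eq:score}. Thus $R$ is negligible.

Also $\|R\|_{2p}\le C_p$, by the bounds on $\|r\|$ and $\zeta_\theta$. Cauchy--Schwarz gives $\|R\ind\{\|R\|>\eta\}\|_p\le C_{p,\eta}\rho^{1/(64p)}$. Combining this with the bound on $J_1$ completes the proof. \qed

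\subsection{Proof of Lemma \ref{lem:stable}}

Let $\theta=z/\sqrt n$, $w=n^{-0.34}$ and $\ell=w/\lceil wn^{0.4}\rceil\asymp n^{-0.4}$. Each $w$-cell is a union of $\ell$-cells. Write $[u]$ for the left endpoint of the $\ell$-cell containing $u$, and put
$$
\cG=\sigma\big(Y_i,[U_i],[V_{\theta,i}]:i\le n\big).
$$
In Steps I and II we construct $\cG$-measurable weights $\gamma_i$ such that
\begin{equation}\label{eq:gamma}
|\gamma_i|\le C(1+|Y_i|),\qquad\sum_i\{g_i(\vartheta)-\gamma_i\}^2=o_P(n)\quad\text{for }\vartheta\in\{0,\theta\}.
\end{equation}
In those steps, $V_i,\hat f,h,s_i$ refer to either value of $\vartheta$.

\textbf{Step I: rounding changes the fit little.} Let $f^\circ$ be the least squares fit to the points $([U_i],Y_i)$, and let $h^\circ=f^\circ-F$. By \S\ref{pf:link} and the Lipschitz property, $\sum_iu(V_i)^2=O_P(n^{1/3})$ for $u\in\{h,h^\circ\}$. For a $2L$-Lipschitz function $u$, define
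$$
D(u)=\sum_i\{Y_i-(F+u)([U_i])\}^2-\sum_i\{Y_i-(F+u)(V_i)\}^2 .
$$
The points $U_i$, $[U_i]$ and $V_i$ are within $C\ell$ of each other. Expanding the squares gives
$$
|D(u)-D(0)|\le2\Big|\sum_i\eps_i\{u(V_i)-u([U_i])\}\Big|+C\ell\sum_i|u(V_i)|+Cn\ell^2 .
$$
Simultaneously for all such $u$, the first term is at most
$$
4L\int\Big|\sum_i\eps_i\big(\ind\{[U_i]\le t\}-\ind\{V_i\le t\}\big)\Big|\,dt .
$$
Let $N(t)$ count the non-zero differences of indicators. This function has bounded support, and $\int N\le Cn\ell$. So the displayed integral has conditional mean at most $C\int\sqrt N\le C\sqrt{n\ell}$ given the covariates. For $u\in\{h,h^\circ\}$ we obtain
$$
|D(u)-D(0)|=O_P(\sqrt{n\ell}+n^{2/3}\ell+n\ell^2)=O_P(n^{0.3}).
$$
The projection inequality for $f^\circ$, followed by the optimality of $\hat f$, gives
\begin{equation}\label{eq:close}
\sum_i(\hat f-f^\circ)^2([U_i])\le\sum_i\{Y_i-\hat f([U_i])\}^2-\sum_i\{Y_i-f^\circ([U_i])\}^2\le D(h)-D(h^\circ)=O_P(n^{0.3}).
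\end{equation}

\textbf{Step II: the rounded data determine most slopes.} For a $w$-cell $I$ and $s\in\{a,L\}$, define
$$
d_I(s)^2=\min_{t\in\RR}\sum_{U_i\in I}\{f^\circ([U_i])-s[U_i]-t\}^2,\qquad
\Delta_I^2=\min_{t\in\RR}\sum_{U_i\in I}([U_i]-t)^2 .
$$
Let $s_I^\circ\in\{a,L\}$ minimize $d_I$, with ties resolved in favor of $a$. Call $I$ \emph{misread} if it is saturated for $\hat f$ with a slope $s\ne s_I^\circ$. For a misread cell, the triangle inequality gives
$$
\Big\{\sum_{U_i\in I}(\hat f-f^\circ)^2([U_i])\Big\}^{1/2}\ge d_I(s)\ge\frac{d_I(a)+d_I(L)}2\ge\frac{L-a}2\Delta_I .
$$

With probability tending to one, every $\ell$-cell contains at most $Cn\ell$ of the $U_i$. Work on this event, and fix $\eta>0$. Suppose that $I$ contains at least $\eta nw$ of the $U_i$. For large $n$, an interval of length $c\eta w$ contains at most half of their rounded values, so $\Delta_I^2\ge c\eta^3nw^3$. By \eqref{eq:close}, the number of misread cells of this kind is
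$$
O_P\big(n^{0.3}/(nw^3)\big)=O_P(n^{-0.02}/w).
$$
Each contains at most $Cnw$ points. The cells with fewer than $\eta nw$ points contain at most $C\eta n$ points in total. Since $\eta$ is arbitrary, $o_P(n)$ of the $U_i$ lie in misread cells.

Since $\rho\sqrt{nw}\asymp n^{0.33-1/3}\to0$, Lemma \ref{lem:sat} shows that $o_P(n)$ of the $V_i$ lie in unsaturated cells. The points $U_i$ and $V_i$ lie in different $w$-cells for $O_P(n\|\theta\|/w)=o_P(n)$ indices. Thus, if $I(i)$ is the cell containing $U_i$, then $s_i=s^\circ_{I(i)}$ for all but $o_P(n)$ indices. Define
$$
\gamma_i=-2\{Y_i-F([U_i])\}s^\circ_{I(i)} .
$$
We have $|r_i-Y_i+F([U_i])|\le|h_i|+C\ell$. By Cauchy--Schwarz, the sum of $1+Y_i^2$ over any set of $o_P(n)$ indices is $o_P(n)$. Together with Lemma \ref{lem:link}, this proves \eqref{eq:gamma}.

\textbf{Step III: comparison of the two sums.} Choose $C_1$ with $|V_\theta-U|\le C_1\|\theta\|$. For $\vartheta\in\{0,\theta\}$, let $\chi_\vartheta$ indicate that $V_\vartheta$ is farther than $C_1\|\theta\|$ from the grid $\ell\mathbb Z$. Then $\PP(\chi_\vartheta=0)\le C\|\theta\|/\ell\to0$. Put $\cH_\vartheta=\sigma(V_{\vartheta,i},Y_i:i\le n)$.

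Each of $\cG$, $\cH_\vartheta$ and $\cG\vee\cH_\vartheta$ is generated by functions of single observations. The observations therefore remain independent given any one of them. On the $\cH_\vartheta$-measurable event $\{\chi_{\vartheta,i}=1\}$, we have $[U_i]=[V_{\theta,i}]=[V_{\vartheta,i}]$. There $\cG$ adds no information about observation $i$, and so
\begin{equation}\label{eq:center}
\EE[\chi_{\vartheta,i}\xi_{\vartheta,i}\mid\cG\vee\cH_\vartheta]=0 .
\end{equation}
Now write
$$
J_3(\vartheta)=\sum_ig_i(\vartheta)(1-\chi_{\vartheta,i})\xi_{\vartheta,i}
+\sum_i\{g_i(\vartheta)-\gamma_i\}\chi_{\vartheta,i}\xi_{\vartheta,i}
+\sum_i\gamma_i\chi_{\vartheta,i}\xi_{\vartheta,i}.
$$
Condition the first sum on $\cH_\vartheta$ and the second on $\cG\vee\cH_\vartheta$. In each case the summands are independent and centered, and their total variance is $o_P(n)$ by \eqref{eq:gamma}. Consequently
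$$
J_3(\theta)-J_3(0)=\sum_i\gamma_i(\chi_{\theta,i}\xi_{\theta,i}-\chi_{0,i}\xi_{0,i})+o_P(\sqrt n).
$$
Given $\cG$, these summands are independent, and they are centered by \eqref{eq:center}. The second moment of their sum is at most
$$
Cn\,\EE\big[(1+Y^2)\|\chi_\theta\xi_\theta-\chi_0\xi_0\|^2\big],
$$
which is $o(n)$ by Lemma \ref{lem:bayes}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We use Morrey's inequality (Evans, 2010, \S5.6) in the following form. Fix $p>d-1$. If $G$ is Lipschitz on the ball $\mathbb B_\delta\subset\RR^{d-1}$ of radius $\delta$ about $0$, then
\begin{equation}\label{eq:morrey}
\sup_{\mathbb B_\delta}|G-G(0)|\le C_0\delta\Big(\frac1{|\mathbb B_\delta|}\int_{\mathbb B_\delta}\|\nabla G\|^p\Big)^{1/p},
\end{equation}
where $C_0$ depends only on $p$ and $d$. The function $Q$ is Lipschitz near $0$ for every sample. By Fubini's theorem, moment bounds for $\nabla Q(\theta)$ at each fixed $\theta$ therefore control the right side of \eqref{eq:morrey}.

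\textbf{Step I: consistency.} The residuals of a minimizer sum to zero. Hence its link is bounded by $|n^{-1}\sum_iY_i|+C$ on a fixed interval containing all values of $\beta^\top X$. With probability tending to one, minimizers thus lie in a fixed set of pairs $(\beta,f)$ that is compact for uniform convergence on that interval. The uniform law of large numbers holds on this set, and the population risk is continuous on it.

The population risk is minimized only if $f(\beta^\top X)=F(U)$ almost surely. Lipschitz functions that agree on a set have equal gradients a.e.\ on it, so in that case $f'(\beta^\top X)\beta=F'(U)\beta_0$ almost surely. Assumption \ref{as:link} forces $\beta=\pm\beta_0$. The sign is positive, by monotonicity if $a=0$ and by convention if $a=-L$. Thus $\hat\beta\to\beta_0$ in probability. With probability tending to one, $\hat\beta=\beta(\hat\theta)$, where $\hat\theta=\Gamma^\top\hat\beta$.

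\textbf{Step II: rate.} Let $\alpha>0$ be the least eigenvalue of $A$, and put $c_p=1/(64p)$. Apply \eqref{eq:morrey} to $Q(\theta)-n\theta^\top A\theta$, using Lemma \ref{lem:grad} with $\eta=\alpha/(8C_0)$. For small $\delta$,
$$
\sup_{\|\theta\|\le\delta}|Q(\theta)-Q(0)-n\theta^\top A\theta|\le\frac{\alpha n\delta^2}8+W_\delta,
\qquad \|W_\delta\|_p\le C\delta\big\{\sqrt n+n\delta(n^{-1/3}+\delta)^{c_p}\big\}.
$$
If $Q(\theta)\le Q(0)$ for some $\theta$ with $\delta/2<\|\theta\|\le\delta$, then $W_\delta\ge\alpha n\delta^2/8$. This has probability at most
$$
C\big\{(\sqrt n\delta)^{-1}+(n^{-1/3}+\delta)^{c_p}\big\}.
$$
The sum of these bounds over dyadic $\delta$ between $M/\sqrt n$ and a small $\delta_1$ is at most $C(M^{-1}+\delta_1^{c_p}+n^{-c_p/3}\log n)$. Let $n\to\infty$, then $\delta_1\to0$, and use Step I. We obtain $\limsup_n\PP(\sqrt n\|\hat\theta\|>M)\le C/M$.

\textbf{Step III: quadratic expansion.} Put $S_n=-J_3(0)/(2\sqrt n)$ and
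$$
G_n(z)=Q(z/\sqrt n)-Q(0)+2z^\top S_n-z^\top Az .
$$
With $\theta=z/\sqrt n$,
$$
\nabla G_n(z)=n^{-1/2}\{J_1(\theta)+J_2(\theta)-2nA\theta\}+n^{-1/2}\{J_3(\theta)-J_3(0)\}.
$$
By Lemmas \ref{lem:grad} and \ref{lem:stable}, this tends to zero in probability for each $z$. It is bounded in $L^{2p}$, uniformly over $\|z\|\le M$. Hence $\EE\int_{\mathbb B_M}\|\nabla G_n\|^p\to0$, and \eqref{eq:morrey} proves \eqref{eq:lan}. Both $S_n$ and $\sqrt n\hat\theta$ are tight, and $A$ is positive definite. It follows that $\sqrt n\hat\theta=A^{-1}S_n+o_P(1)$.

\textbf{Step IV: normality.} At $\theta=0$ we have $S_n=n^{-1/2}\sum_i(\eps_i-h_i)s_i\xi_{0,i}$. Condition on $\cH_0=\sigma(U_i,Y_i:i\le n)$, which fixes $\eps_i$, $h_i$ and $s_i$. Since $Y$ and $Z$ are independent given $U$, the $\xi_{0,i}$ are conditionally independent, centered and bounded, with covariances $\Sigma(U_i)$.

The part involving $h_i$ has conditional variance at most $C\|h\|^2/n=o_P(1)$. By Lemma \ref{lem:lln}, the conditional covariance of the other part satisfies
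$$
\frac1n\sum_is_i^2\eps_i^2\Sigma(U_i)\to\EE\big[\{(L+a)F'(U)-aL\}\eps^2\Sigma(U)\big]=\Omega
$$
in probability. Also $\max_i|\eps_i|=o_P(\sqrt n)$. The Lindeberg theorem, applied conditionally, gives $S_n\Rightarrow N(0,\Omega)$. Finally, $\hat\beta-\beta_0=\Gamma\hat\theta+O_P(1/n)$. \qed

\section{Proofs under the multi-index setting}

Constants here depend only on $(k,L,\sigma,c_F)$, unless a subscript says otherwise. We use Gaussian concentration, Bernstein's inequality and the operator norm bound for Gaussian matrices (Vershynin, 2018). An event is \emph{overwhelming} if it fails with probability at most $Ce^{-cn}$. In this definition only, $C$ and $c$ may also depend on the small parameters $\tau$, $\eta$, $\eta_0$ and $\delta_0$, which are eventually fixed.

\subsection{Preliminaries}

\textbf{Paths and nets.} The function $\dist$ is the geodesic distance between column spaces (Edelman, Arias and Smith, 1998). Let $\Phi$ be the diagonal matrix of principal angles between $B$ and $B'$. There are an orthogonal matrix $O$ and a matrix $W$ with $W^\top B=0$ such that
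$$
B(t)=\{BO\cos(t\Phi)+W\sin(t\Phi)\}O^\top,\qquad 0\le t\le1,
$$
is a path of orthonormal frames from $B$ to a basis of the column space of $B'$. It satisfies
\begin{equation}\label{eq:path}
B(t)^\top\dot B(t)=0,\qquad\|\dot B(t)\|=\dist(B,B').
\end{equation}
In particular, every subspace within distance $\delta$ of $B_0$ has a basis within Frobenius distance $\delta$ of $B_0$. Conversely, $\dist(B,B')\le(\pi/2)\|B-B'\|$. By a volume argument, any set of such subspaces contains an $\eta\delta$-net of size at most $(C/\eta)^{dk}$, for $\eta\le1$.

\textbf{Conditional law.} Fix a subspace at distance $\delta$ from $B_0$, and represent it by the endpoint $B$ of the path from $B_0$. Put $U=B_0^\top X$ and $V=B^\top X$. Then
$$
U=MV+(I-M^2)^{1/2}G,\qquad M=O\cos(\Phi)O^\top,
$$
with $G$ standard normal and independent of $V$. Let $e=F(U)-F(V)$ and $\bar e=\EE[e\mid V]$. The function $\EE[F(U)\mid V=\cdot\,]$ is $L$-Lipschitz. Taylor's theorem and Gaussian concentration give
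\begin{equation}\label{eq:e}
|\bar e|\le L\delta^2(1+\|V\|),\qquad \EE[\exp\{u(e-\bar e)\}\mid V]\le\exp(u^2L^2\delta^2/2)\quad(u\in\RR).
\end{equation}

We also have
\begin{equation}\label{eq:ident}
\EE e^2\ge\EE\Var(F(U)\mid V)\ge c\delta^2 .
\end{equation}
To see this, rotate $\RR^k$ so that $M$ is diagonal, with largest angle $\phi_1$. Let $F_j$, $j\in\{0,1,\dots\}^k$, be the coefficients of $F$ in the orthonormal Hermite basis. By Mehler's formula, the middle term of \eqref{eq:ident} equals
$$
\sum_jF_j^2\Big(1-\prod_l\cos^{2j_l}\phi_l\Big)\ge\sin^2\phi_1\sum_{j_1\ge1}F_j^2 .
$$
Now $\sum_jj_1F_j^2=\EE(\partial_1F)^2\ge c_F$, and $\sum_jj_1^2F_j^2=\EE(\partial_1F)^2+\EE(\partial_1^2F)^2\le2L^2$. Cauchy--Schwarz gives $\sum_{j_1\ge1}F_j^2\ge c_F^2/(2L^2)$, which proves \eqref{eq:ident}.

\textbf{Change of measure.} Suppose that $|b(X)|\le L\|(B-B_0)^\top X\|$, where $\|B-B_0\|\le3\delta$. Let $\PP_b$ be the law under which the $X_i$ keep their distribution and the $\eps_i+b(X_i)$ are i.i.d.\ $N(0,\sigma^2)$, independent of the $X_i$. For small $\delta$,
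$$
\EE_b(d\PP/d\PP_b)^2=\big[\EE\exp\{b(X)^2/\sigma^2\}\big]^n\le\exp(Cn\delta^2).
$$
Thus every random variable $R\ge0$ satisfies
\begin{equation}\label{eq:com}
\EE R\le\exp(Cn\delta^2)(\EE_bR^2)^{1/2}.
\end{equation}

\textbf{Approximation error.} Put $\Delta=F-f_0$, and take $\eta_0\le1$. For any fixed frame, $\Delta(V)$ is sub-Gaussian with bounded norm. So with overwhelming probability $\sum_i\Delta(V_i)^2\le4\eta_0^2n$. Also
\begin{equation}\label{eq:mgf}
\EE\exp\Big[u\sum_i\{\eps_i+\Delta(V_i)\}^2\Big]\le\exp(Cnu),\qquad 0\le u\le c .
\end{equation}

\textbf{Grouping.} Fix $\tau\in(0,1)$. Partition a ball in $\RR^k$ of Gaussian measure at least $1-\tau^2/4$ into finitely many cells of diameter at most $\tau$. Group the observations by the cell containing $V_i$, and put each remaining observation in its own group. With overwhelming probability there are at most $\tau^2n$ groups.

Let $\Pi$ be the orthogonal projection of $\RR^n$ on the vectors that are constant on groups. Suppose that, given the $V_i$, the entries of $\xi\in\RR^n$ are independent, centered and sub-Gaussian with bounded norm. Then $\|\Pi\xi\|^2$ is a sum of conditionally independent sub-exponential variables, one for each group. Hence, with overwhelming probability,
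\begin{equation}\label{eq:Pi}
\|\Pi\xi\|\le C\tau\sqrt n,\qquad \big\|(I-\Pi)(f(V_i))_i\big\|\le L\tau\sqrt n\quad\text{for all $L$-Lipschitz } f .
\end{equation}

Finally, define $q(v,y)$ as in \eqref{eq:q}, now with $v\in\RR^{n\times k}$. Again $\sqrt q$ is $L$-Lipschitz in $v$, so $\|\nabla_vq\|\le2L\sqrt q$ wherever the gradient exists. Let $\mathbf X$ be the $n\times d$ design matrix.

\subsection{Proof of Lemma \ref{lem:point}}

Represent $B$ as above. Let $F$ act on matrices row by row, and put $\tilde q(v)=q(v,F(v)+\eps)$. Then $\tilde q(\mathbf XB_0)=Q(B_0)$.

For $0\le s\le1$, fit the responses $F(V_i)+\eps_i+se_i$ at the points $V_i$. Let $h_s\in\RR^n$ be the fitted vector minus $(F(V_i))_i$, chosen as a measurable function of these points and responses. As a function of $y$, $q$ is the squared distance to a closed set. For almost every $s$, its derivative along this line is therefore $2\langle\eps+se-h_s,e\rangle$. Integrating in $s$,
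\begin{equation}\label{eq:three}
Q(B)-Q(B_0)=\big\{2\langle\eps,e\rangle+\|e\|^2\big\}+\big\{\tilde q(\mathbf XB)-\tilde q(\mathbf XB_0)\big\}-2\int_0^1\langle h_s,e\rangle\,ds .
\end{equation}

\textbf{Step I: the first term.} By \eqref{eq:ident} and $\EE e_1^4\le C\delta^4$, for small $\delta$,
$$
\EE\exp\Big(-\frac{2\langle\eps,e\rangle+\|e\|^2}{4\sigma^2}\Big)=\Big\{\EE\exp\Big(-\frac{e_1^2}{8\sigma^2}\Big)\Big\}^n\le\exp(-cn\delta^2).
$$
So there is $c_1>0$ such that the first term exceeds $3c_1n\delta^2$, except with probability $\exp(-cn\delta^2)$.

\textbf{Step II: the second term.} The function $\sqrt{\tilde q}$ is $2L$-Lipschitz, and $\tilde q(v)\le\|\eps+\Delta(v)\|^2$. Along the path from $B_0$ to $B$, the matrix $\mathbf XB(t)$ has a density given $\eps$. So for each $t$, $\tilde q$ is almost surely differentiable there. By Fubini's theorem, the second term equals $\int_0^1R_t\,dt$, where
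$$
R_t=\langle\nabla\tilde q(\mathbf XB(t)),\mathbf X\dot B(t)\rangle .
$$
By \eqref{eq:path}, $\mathbf X\dot B(t)$ is independent of $(\mathbf XB(t),\eps)$. Given the latter, $R_t$ is centered Gaussian with variance at most $16L^2\delta^2\tilde q$. Then \eqref{eq:mgf} gives $\EE\exp(uR_t)\le\exp(Cnu^2\delta^2)$ for $|u|\delta\le c$. By Jensen's inequality, the same bound holds for $\int_0^1R_t\,dt$. Taking $u$ to be a small negative constant, we see that the second term is at least $-c_1n\delta^2$, except with probability $\exp(-cn\delta^2)$.

\textbf{Step III: the third term.} Comparing the fit with $f_0$ gives
$$
\|h_s\|^2\le2\langle\eps+se,h_s\rangle+2\|\eps+se\|\,\|\Delta\|+\|\Delta\|^2,
$$
where $\Delta$ is evaluated at the $V_i$. With overwhelming probability, $\|\eps\|\le C\sqrt n$, $\|e\|\le C\delta\sqrt n$, and \eqref{eq:Pi} holds for $\xi=\eps$. On this event, $\langle\eps,h_s\rangle\le C\tau\sqrt n\|h_s\|+C\tau n$. It follows that, with overwhelming probability,
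$$
\sup_s\|h_s\|^2\le C(\tau+\delta^2+\eta_0)n .
$$
Given $\eta>0$, this is at most $\eta^2n$ once $\tau$, $\delta_0$ and $\eta_0$ are small enough.

Put $\tilde h_s=h_s\ind\{\|h_s\|\le\eta\sqrt n\}$, which is a function of $(V_i,\eps_i+se_i)_i$. Apply \eqref{eq:com} with $b=se$. Under $\PP_b$, the conditional law of the $e_i$ given these variables is their conditional law given the $V_i$ alone. Thus \eqref{eq:e} yields
$$
\EE\exp\big(\langle\tilde h_s,e-\bar e\rangle/\eta\big)\le\exp(Cn\delta^2),
$$
where $C$ does not depend on $\eta$. By Jensen's and Markov's inequalities, $\int_0^1\langle\tilde h_s,e-\bar e\rangle\,ds\le C\eta n\delta^2$, except with probability $\exp(-n\delta^2)$.

By \eqref{eq:e}, we also have $\|\bar e\|\le C\delta^2\sqrt n$ with overwhelming probability, and then $|\langle\tilde h_s,\bar e\rangle|\le C\eta n\delta^2$ for all $s$. Choose $\eta$ so small that these bounds give $2\int_0^1\langle h_s,e\rangle\,ds\le c_1n\delta^2$. Substituting the three estimates into \eqref{eq:three} proves the lemma. \qed

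\subsection{Proof of Lemma \ref{lem:incr}}

Put $D=\dist(B,B')$, and let $B(t)$ be the path from $B$ to $B'$. It stays within distance $3\delta$ of $B_0$. As before, $Q(B')-Q(B)=\int_0^1R_t\,dt$, where now
$$
R_t=\langle\nabla_vq(\mathbf XB(t),(Y_i)_i),\mathbf X\dot B(t)\rangle .
$$
Fix $t$, and choose an orthonormal basis $\bar B$ of the column space of $B(t)$ with $\|\bar B-B_0\|\le3\delta$. Let $b(X)=F(B_0^\top X)-F(\bar B^\top X)$. Under $\PP_b$, the data follow the model with index $\bar B$. So $\mathbf X\dot B(t)$ is independent of $(\mathbf XB(t),(Y_i)_i)$, and $R_t$ is conditionally centered Gaussian with variance at most $4L^2D^2q$.

Bound $q$ by the loss of $f_0(\bar B^\top\cdot)$. Using \eqref{eq:mgf} under $\PP_b$, then \eqref{eq:com} and Jensen's inequality, we obtain
$$
\EE\exp\big[u\{Q(B')-Q(B)\}\big]\le\exp(Cn\delta^2+Cnu^2D^2),\qquad|u|D\le c .
$$
The claim follows from Markov's inequality with $|u|D=\min\{c,\sqrt{x/n}\}$. \qed

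\subsection{Proof of Lemma \ref{lem:global}}

Fix $B$ with $\dist(B,B_0)\ge\delta_0$, and put $\xi_i=Y_i-\EE[Y_i\mid V_i]$. By \eqref{eq:e}, these variables satisfy the conditions of \eqref{eq:Pi}. Since $\EE[Y\mid V=\cdot\,]$ is $L$-Lipschitz, with overwhelming probability
$$
\sqrt{Q(B)}\ge\|(I-\Pi)\xi\|-2L\tau\sqrt n\ge\|\xi\|-C\tau\sqrt n .
$$
By \eqref{eq:ident}, $\EE\xi_1^2\ge\sigma^2+c\delta_0^2$. For small $\tau$ there is thus $c_2>0$, not depending on $\eta_0$, such that $\sqrt{Q(B)/n}\ge\sigma+3c_2$ with overwhelming probability. After decreasing $\eta_0$, we also have $\sqrt{Q(B_0)/n}\le\sigma+c_2$ with overwhelming probability.

For $n\ge d$, the operator norm of $\mathbf X$ is at most $3\sqrt n$ with overwhelming probability. In that case $\sqrt{Q/n}$ is $3L$-Lipschitz with respect to $\dist$. The set $\{B:\dist(B,B_0)\ge\delta_0\}$ has a $c_2/(3L)$-net of size at most $e^{Cd}$. If $n\ge Cd$, a union bound shows that $Q>Q(B_0)$ on this whole set, except with probability $Ce^{-cn}$. \qed

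\subsection{Proof of Theorem \ref{thm:multi}}

Let $\eta$ be a small constant and $C_*$ a large one, chosen in this order below. Since $\dist\le\pi\sqrt k/2$, we may assume that $n\delta_0^2\ge C_*(d+t)$. Consider a radius $\delta=2^{-i}\delta_0$, $i\ge0$, with $n\delta^2\ge C_*(d+t)$, and the shell
$$
\mathcal S=\{B:\delta/2<\dist(B,B_0)\le\delta\}.
$$
For $j\ge0$, choose a $2^{-j}\eta\delta$-net $\mathcal N_j\subset\mathcal S$. If $C_*$ is large, we can arrange that
$$
\log|\mathcal N_j|\le dk\log(C2^j/\eta)\le(j+1)n\delta^2 .
$$
Link each point of $\mathcal N_{j+1}$ to a nearest point of $\mathcal N_j$. Apply Lemma \ref{lem:incr} to these links with $x_j=2(j+2)n\delta^2$. All the resulting bounds hold together, except with probability $C\exp(-n\delta^2)$. On that event, continuity of $Q$ gives
$$
\inf_{\mathcal S}Q\ge\min_{\mathcal N_0}Q-C\sum_{j\ge0}2^{-j}\eta\delta(\sqrt{nx_j}+x_j)\ge\min_{\mathcal N_0}Q-C\eta n\delta^2 .
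$$
Choose $\eta$ so that $C\eta\le c_1/8$. By Lemma \ref{lem:point}, $\min_{\mathcal N_0}Q\ge Q(B_0)+c_1n\delta^2/4$, except with probability $C|\mathcal N_0|\exp(-cn\delta^2)$. For large $C_*$ it follows that $\PP(\hat B\in\mathcal S)\le C\exp(-cn\delta^2)$.

Sum over the shells and apply Lemma \ref{lem:global}. This gives
$$
\PP\Big(\dist(\hat B,B_0)>\sqrt{C_*(d+t)/n}\Big)\le C\exp\{-cC_*(d+t)\},
$$
which is at most $e^{-t}$ when $C_*$ is large enough. \qed

\begin{thebibliography}{99}\small
\bibitem{BDJ} Balabdaoui, F., Durot, C. and Jankowski, H. (2019). Least squares estimation in the monotone single index model. \emph{Bernoulli} 25. arXiv:1610.06026.
\bibitem{BG} Balabdaoui, F. and Groeneboom, P. (2021). Profile least squares estimators in the monotone single index model. In \emph{Advances in Contemporary Statistics and Econometrics}. Springer. arXiv:2001.05454.
\bibitem{BGH} Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single index model. \emph{Scandinavian Journal of Statistics} 46.
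\bibitem{BBSS} Bietti, A., Bruna, J., Sanford, C. and Song, M. J. (2022). Learning single-index models with shallow neural networks. \emph{NeurIPS}.
\bibitem{Br} Brillinger, D. R. (1983). A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}.
\bibitem{Co} Cosslett, S. R. (1983). Distribution-free maximum likelihood estimator of the binary choice model. \emph{Econometrica} 51.
\bibitem{DPLB} Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. \emph{COLT}.
\bibitem{DH} Dudeja, R. and Hsu, D. (2018). Learning single-index models in Gaussian space. \emph{COLT}.
\bibitem{EAS} Edelman, A., Arias, T. A. and Smith, S. T. (1998). The geometry of algorithms with orthogonality constraints. \emph{SIAM Journal on Matrix Analysis and Applications} 20.
\bibitem{Ev} Evans, L. C. (2010). \emph{Partial Differential Equations}, 2nd ed. American Mathematical Society.
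\bibitem{GGKS} Gollakota, A., Gopalan, P., Klivans, A. and Stavropoulos, K. (2023). Agnostically learning single-index models using omnipredictors. \emph{NeurIPS}.
\bibitem{GH} Groeneboom, P. and Hendrickx, K. (2018). Current status linear regression. \emph{Annals of Statistics} 46, 1415--1444.
\bibitem{HHI} H\"ardle, W., Hall, P. and Ichimura, H. (1993). Optimal smoothing in single-index models. \emph{Annals of Statistics} 21.
\bibitem{Ic} Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. \emph{Journal of Econometrics} 58.
\bibitem{KKKS} Kakade, S., Kalai, A. T., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}.
\bibitem{KS} Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. \emph{COLT}.
\bibitem{KP} Kuchibhotla, A. K. and Patra, R. K. (2020). Efficient estimation in single index models through smoothing splines. \emph{Bernoulli} 26.
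\bibitem{KPS} Kuchibhotla, A. K., Patra, R. K. and Sen, B. (2023). Semiparametric efficiency in convexity constrained single index model. \emph{Journal of the American Statistical Association} 118. arXiv:1708.00145.
\bibitem{MVW} Murphy, S. A., van der Vaart, A. W. and Wellner, J. A. (1999). Current status regression. \emph{Mathematical Methods of Statistics} 8.
\bibitem{Pi} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Mathematics} 1206. Springer.
\bibitem{Sh} Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. \emph{Econometrica} 61.
\bibitem{Ve} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem{YW} Yeganova, L. and Wilbur, W. J. (2009). Isotonic regression under Lipschitz constraint. \emph{Journal of Optimization Theory and Applications} 141.
\end{thebibliography}

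\end{document}
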